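\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,enumitem,graphicx,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathrm W}
\newcommand{\tb}{\underline t}
\newcommand{\Lh}{\widehat{\mathcal L}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Jac}{Jac}

\title{Flow Matching Attains the Minimax Rate on Manifolds\\ in Every Wasserstein Distance, Including $\W_\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

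\begin{document}
\maketitle

\begin{abstract}
Flow matching generates samples by integrating a velocity field that is fitted by least squares along an interpolation between noise and data. For an $\alpha$-H\"older density on an unknown $\beta$-smooth manifold of dimension $d\ge3$, Kumar, Wang and Lin bounded its $\W_2$ error by $n^{-\beta/(2\alpha+d)}+n^{-(\alpha+1)/(2\alpha+d)}$ times logarithmic factors. They assume $\alpha\le\beta-1$ and a one-sided Lipschitz condition on the true velocity. We show that no target on a closed manifold satisfies that condition, and we prove a stronger bound without it. A minimizer of the likelihood-weighted flow matching loss over an explicit class of networks has $\W_p$ error of order $n^{-\beta/d}+n^{-(\alpha+1)/(2\alpha+d)}$ for all $p<\infty$ and all $0<\alpha\le\beta$. The same holds for $\W_\infty$ with $n/\log n$ in place of $n$. At the same time, the support of the generated law is within Hausdorff distance of order $(\log n/n)^{\beta/d}$ of the manifold. All these rates are minimax optimal up to constants. To our knowledge, the rate in $\W_\infty$ and the rate for $\beta-1<\alpha\le\beta$, where the geometric term can dominate, were not previously established for any estimator.
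\end{abstract}

\section{Introduction}

Flow matching \citep{lipman,liu,albergo} learns a time-dependent vector field by regression and then solves an ordinary differential equation (ODE) that carries Gaussian noise to the data distribution. The data to which it is applied are often modeled as lying on a low-dimensional manifold. A generative model then has to learn two things: where the manifold is, and how mass is spread over it.

Formally, we observe i.i.d.\ points $Y_1,\dots,Y_n$ from a law $\pi_1$ on an unknown $d$-dimensional manifold $\M\subset\R^D$. The manifold has smoothness $\beta\ge2$, and $\pi_1$ has a positive density of smoothness $\alpha$. From an estimated field $\widehat v$, samples are produced by
\begin{equation}\label{eq:ode}
\frac{d\widehat X_t}{dt}=\widehat v(\widehat X_t,t),\qquad \widehat X_0\sim \mathtt N(0,I_D),
\end{equation}
and $\widehat\pi_t$ denotes the law of $\widehat X_t$ given $\widehat v$. The main theorem of \citet{kumar} states that, for $d\ge3$, $\alpha\le\beta-1$ and a suitable stopping time $1-\tb$, a neural empirical risk minimizer satisfies
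\begin{equation}\label{eq:kwl}
\E\,\W_2(\widehat\pi_{1-\tb},\pi_1)\lesssim n^{-\frac{\beta}{2\alpha+d}}\log^{\beta}n+n^{-\frac{\alpha+1}{2\alpha+d}}\log^{d+9}n+n^{-1/2}\log^4n .
\end{equation}
It requires the true velocity to have a time-integrable one-sided Lipschitz constant on all of $\R^D$. Those authors note that the first term is larger than the manifold estimation rate $n^{-\beta/d}$, and they conjecture that interpolation-based training is the cause.

When $\alpha\le\beta-1$, the density term hides this gap. It becomes visible in two situations: when the density is smoother than $\beta-1$, and when one asks how far the generated points lie from $\M$. We obtain the optimal rate in both. We also treat $\W_\infty$, which controls the displacement of all the generated mass and not only its average. Put
\[
n_p=n\quad(1\le p<\infty),\qquad n_\infty=n/\log n .
\]
For $d\ge3$, $0<\alpha\le\beta$ and $1\le p\le\infty$, our estimator satisfies
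\begin{equation}\label{eq:ours}
\E\,\W_p(\widehat\pi_1,\pi_1)\lesssim n_p^{-\frac\beta d}+n_p^{-\frac{\alpha+1}{2\alpha+d}},
\qquad
\E\,d_H(\supp\widehat\pi_1,\M)\lesssim n_\infty^{-\frac\beta d}.
\end{equation}

The estimator uses the same linear path and the same ODE as that of \citet{kumar}. It too is an empirical risk minimizer over a class that depends neither on the data nor on $\M$. It differs in three respects. The network class is different, and its networks have a larger, though polynomial, size. Time is weighted by $t/(1-t)$ in the loss. Finally, the Gaussian noise in the loss is integrated out, or drawn polynomially many times, instead of once per observation. We make no claim about their particular estimator.

\subsection{List of contributions}
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item We determine the minimax rate in $\W_\infty$, with its exact logarithm, and attain it by flow matching. The same estimator recovers the support at the optimal Hausdorff rate (Theorems~\ref{thm:res}--\ref{thm:lower}).
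\item We replace $n^{-\beta/(2\alpha+d)}$ by $n^{-\beta/d}$, widen the range $\alpha\le\beta-1$ to $\alpha\le\beta$, and remove all logarithms for $p<\infty$ and $\alpha>0$. In the new range the gain is a power of $n$.
\item We assume nothing about the true velocity, and we show that the assumption behind \eqref{eq:kwl} always fails (Proposition~\ref{prop:osl}).
\item The loss selects the intrinsic dimension by itself (Corollary~\ref{cor:dim}). For $p<\infty$, the rate persists for ReLU networks with finitely many noise draws and early stopping (Corollary~\ref{cor:relu}).
\end{itemize}

\subsection{Other relevant literature}

The closest statistical result is that of \citet{divol}, who builds on \citet{nwb} and \citet{aamari}. For $p<\infty$, integer $\beta$ and $\alpha\le\beta-1$, his kernel estimator attains $n^{-(\alpha+1)/(2\alpha+d)}$ on an unknown manifold. In that range the rate in \eqref{eq:ours} is therefore not new. He also estimates the volume measure at rate $(\log n/n)^{\beta/d}$. This rests on the fact that an error in the tangent planes changes volume only at second order, and we use the same fact. \citet{ty23} give rates for H\"older adversarial losses. In $\W_\infty$, the empirical measure converges at rate $(\log n/n)^{1/d}$ \citep{gths}, which is the case $\alpha=0$ of our result.

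For diffusion models on manifolds, nearly optimal $\W_1$ rates are proved by \citet{ty24}, \citet{azangulov} and \citet{fu}, with manifolds at least one order smoother than the density. \citet{shen} show that such models can learn the support faster than the distribution. For flow matching, see \citet{fukumizu}, \citet{kunkel} and \citet{gaojiao}; the last paper obtains a nearly optimal $\W_2$ rate on a cube. \citet{chakraborty} treat all finite $p$ under much weaker assumptions on the target, with a stochastic sampler and rates that do not use smoothness. \citet[Section~5.2]{steph} uses the sphere to illustrate the difficulty with spatially uniform regularity bounds; Proposition~\ref{prop:osl} extends this observation to every closed manifold.

Three further ideas are borrowed. The identity between a weighted denoising loss and a log-likelihood (Lemma~\ref{lem:loss}) is known \citep{verdu,song,kong}, and \citet{chewi} use it to identify score matching with maximum likelihood in parametric models. The comparison of Wasserstein distances with negative Sobolev norms follows \citet{peyre} and \citet{divol}. Using local spacings of the sample, in place of the largest gap, to avoid a logarithm is an idea from scattered data approximation \citep{krieg}.

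\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $d_H$ for the Hausdorff distance. The orthogonal projection onto a linear subspace $E$ is $\Pi_E$, and matrices carry the operator norm. The distance $\W_p(\mu,\nu)$ is the infimum of $\||X-X'|\|_{L^p}$ over all couplings, for $1\le p\le\infty$. The empirical measure is $\Pn$, and $\mu(\phi)=\int\phi\,d\mu$. Integrals over subsets of a manifold are with respect to its volume measure $\Vol$ unless another measure is shown.

For $\gamma>0$, let $k_\gamma$ be the largest integer strictly below $\gamma$. The $C^\gamma$ norm bounds the derivatives up to order $k_\gamma$ and the $(\gamma-k_\gamma)$-H\"older seminorm of those of order $k_\gamma$. We set $k_0=0$ and let $C^0$ denote the supremum norm on measurable functions. Constants $c,C>0$ depend only on $p$ and on the parameters $D,d,\alpha,\beta,R,r_0,L,f_{\min}$ of Section~\ref{sec:theory}. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide such constants.

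\section{Flow matching}

\paragraph{Linear interpolation.}
Let $\nu$ be a compactly supported law, let $Y\sim\nu$ and $Z\sim\mathtt N(0,I_D)$ be independent, and put $X_t=tY+(1-t)Z$. The velocity $\E[Y-Z\mid X_t=x]$ of this path is
\begin{equation}\label{eq:vel}
v^\nu(x,t)=\frac{m^\nu(x,t)-x}{1-t},\qquad
m^\nu(x,t)=\frac{\int y\,e^{-|x-ty|^2/(2(1-t)^2)}\,\nu(dy)}{\int e^{-|x-ty|^2/(2(1-t)^2)}\,\nu(dy)} .
\end{equation}
The true field is $v^\star=v^{\pi_1}$.

\paragraph{Optimization.}
Fix $\sigma=n^{-\beta-4}$ and $\tb=\sigma/(1+\sigma)$. The training loss is
\begin{equation}\label{eq:loss}
\Lh(u)=\frac1n\sum_{i=1}^n\int_0^{1-\tb}\frac{t}{1-t}\;\E_Z\big|u(tY_i+(1-t)Z,t)-(Y_i-Z)\big|^2\,dt .
\end{equation}
The factor $t/(1-t)$ is the likelihood weighting for this path. It amounts to a nonuniform choice of training times, and the population minimizer is still $v^\star$.

\subsection{Neural network class}

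If $\nu=\sum_j a_j\delta_{y_j}$ has finite support, then $m^\nu$ is a softmax attention layer:
\[
m^\nu(x,t)=\sum_j y_j\,\mathrm{softmax}_j\Big(\log a_j-\frac{|x-ty_j|^2}{2(1-t)^2}\Big).
\]
We use such layers, with keys $y_j$ close to some smooth manifold and weights $a_j$ that come from a piecewise log-polynomial density on it.

Let $\mathfrak M$ be the class of manifolds in Assumption~\ref{ass:M} below, and let $h>0$ be a resolution. Put $\Lambda=\frac{h}{10\sqrt D}\mathbb Z^D$, so that every point of $\R^D$ is within $h/20$ of $\Lambda$. Fix a finite set $\mathcal E$ of $d$-dimensional subspaces such that every $d$-dimensional subspace $E'$ has $\|\Pi_E-\Pi_{E'}\|\le1/4$ for some $E\in\mathcal E$. For $s\in\Lambda$ and $E\in\mathcal E$, let $\mathcal Q_{s,E}$ be the space of polynomials of degree at most $k_\alpha$ in $\Pi_E(x-s)$, with norm $\|Q\|=\sup_{B(s,5h)}|Q|$. For $S\subset\Lambda$, let $s(x)$ be the point of $S$ nearest to $x$, with ties broken lexicographically. The \emph{cell} of $s\in S$ is
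\[
V_s=\{x\in B(s,3h):s(x)=s\}.
\]

\begin{definition}\label{def:cand}
A \emph{candidate} is specified by the following choices.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item A manifold $\M'\in\mathfrak M$.
\item A set $S\subset\Lambda$ whose points are at least $h$ apart and within $h/20$ of $\M'$, such that every point of $\M'$ is within $2h$ of $S$.
\item For each $s\in S$, a plane $E_s\in\mathcal E$ whose projection is within $1/4$ of the tangent projection of $\M'$ at the point nearest to $s$.
\item For each $s\in S$, a polynomial $Q_s\in\mathcal Q_{s,E_s}$ with $Q_s(s)=0$ and $\|Q_s\|\le1$.
\item Weights $w_s\in\{1/n,2/n,\dots,1\}$ with $\sum_{s\in S}w_s=1$.
\end{enumerate}
The candidate is the probability measure $\nu=g\Vol_{\M'}$, where
\[
g(x)=w_s\,e^{Q_s(x)}\Big/\int_{V_s\cap\M'}e^{Q_s}\qquad(x\in V_s).
\]
\end{definition}

Let $[\nu]$ be the image of $\nu$ under rounding to the grid $(\sigma^3/\sqrt D)\mathbb Z^D$. Rounding moves each point by at most $\sigma^3$. The search class is
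\[
\mathcal U_h=\big\{v^{[\nu]}:\nu\text{ is a candidate}\big\}.
\]
Each member has at most $Cn^{3d(\beta+4)}$ keys.

\subsection{Estimation and sampling}

The estimator is any measurable choice of
\begin{equation}\label{eq:erm}
\widehat v\in\mathcal U_h\quad\text{with}\quad \Lh(\widehat v)\le\inf_{u\in\mathcal U_h}\Lh(u)+n^{-3}.
\end{equation}
Our proofs bound the error of all such near-minimizers simultaneously. Samples are drawn by solving \eqref{eq:ode}.

\paragraph{Regularity.}
Every field in $\mathcal U_h$ is smooth and globally Lipschitz in $x$ on compact subintervals of $[0,1)$. The solution of \eqref{eq:ode} converges almost surely as $t\uparrow1$ (Lemma~\ref{lem:flow}). We write $\widehat\pi_1$ for the law of the limit. Running the flow to $t=1$ is necessary for $p=\infty$, because $\widehat\pi_t$ has full support for $t<1$.

\section{Theoretical results}\label{sec:theory}

\paragraph{Smooth manifold.}
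Fix $1\le d<D$, $\beta\ge2$, $R\ge1$ and $r_0,L,f_{\min}>0$. For $y\in\M$, let $\Pi_y$ be the projection onto the tangent space $\mathsf T_y\M$.

\begin{assumption}\label{ass:M}
The set $\M\subset B(0,R)$ is a compact connected $d$-dimensional submanifold without boundary, with reach at least $r_0$. For each $y\in\M$, the map $x\mapsto\Pi_y(x-y)$ has a local inverse $\Psi_y(u)=y+u+G_y(u)$ on $\mathsf T_y\M\cap B(0,r_0)$, with $\|G_y\|_{C^\beta}\le L$.
\end{assumption}

\begin{assumption}\label{ass:f}
We have $\pi_1=f\Vol_\M$ with $f\ge f_{\min}$ and $\|f\circ\Psi_y\|_{C^\alpha}\le L$ for all $y\in\M$, where $0\le\alpha\le\beta$.
\end{assumption}

Let $\mathcal P$ be the set of all such laws. These are Assumptions~1 and~2 of \citet{kumar}, with a wider range of $\alpha$ and with connectedness made explicit. Connectedness cannot be dropped. On two disjoint spheres, the mass splits $(\frac12,\frac12)$ and $(\frac12+n^{-1/2},\frac12-n^{-1/2})$ cannot be reliably distinguished, and their $\W_p$ distance has order $n^{-1/(2p)}$. The range $\alpha\le\beta$ is the whole range in which H\"older smoothness is independent of the choice of $C^\beta$ charts.

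Assumption~3 of \citet{kumar} requires, for some fixed $L_\star$ and $\xi\in(0,1)$, that
\[
\mu_2\big(\partial_xv^\star(x,t)\big)\le L_\star(1-t)^{\xi-1}\qquad\text{for all }x\in\R^D
\]
up to a stopping time that tends to $1$. Here $\mu_2(A)$ is the largest eigenvalue of $(A+A^\top)/2$. The next result shows that this fails for large $n$, including for the semi-convex targets proposed there as examples.

\begin{proposition}\label{prop:osl}
For every $\pi_1\in\mathcal P$, we have $(1-t)\sup_x\mu_2(\partial_xv^\star(x,t))\to\infty$ as $t\uparrow1$.
\end{proposition}

Our first theorem holds at a general resolution and in every dimension.

\begin{theorem}[Support and distribution estimation]\label{thm:res}
Let $1\le p\le\infty$. There are constants $K_0\ge1$, $h_0$, $n_0$ and $C$ such that the following holds for $n\ge n_0$, $(K_0\log n/n)^{1/d}\le h\le h_0$ and every $\pi_1\in\mathcal P$.
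\begin{enumerate}[label=\Alph*.,leftmargin=*,itemsep=0pt]
\item $\E\,d_H(\supp\widehat\pi_1,\M)\le C(\log n/n)^{\beta/d}$.
\item $\E\,\W_p(\widehat\pi_1,\pi_1)\le C\big(n_p^{-\beta/d}+h^{\alpha+1}+\Gamma_p(h)\big)$, where
\[
\Gamma_p(h)=\begin{cases}h^{1-d/2}\,n_p^{-1/2},&d\ge3,\\ n_p^{-1/2}\log n,&d=2,\\ n^{-1/2},&d=1.\end{cases}
\]
For $p<\infty$, the same bound holds for the early-stopped law $\widehat\pi_{1-\tb}$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\caption{Guarantees for targets of intrinsic dimension $d\ge3$.}\label{tab}
\smallskip
\resizebox{\linewidth}{!}{
\begin{tabular}{l|l|l|l|l}
\toprule
&Estimator&Key assumptions&Metric&Rate\\
\midrule
\citet{divol}&kernel&$\alpha\le\beta-1$&$\W_p$, $p<\infty$&$n^{-\frac{\alpha+1}{2\alpha+d}}$\\[4pt]
\citet{ty24}&diffusion&$\alpha\le\beta-1$&$\W_1$&$n^{-\frac{\alpha+1}{2\alpha+d}}\,\mathrm{polylog}\,n$\\[4pt]
\citet{kumar}&flow matching, ODE&$\alpha\le\beta-1$, one-sided Lipschitz&$\W_2$&see \eqref{eq:kwl}\\[4pt]
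\citet{chakraborty}&flow matching, SDE&no smoothness&$\W_p$, $p<d/2$&$n^{-1/d'}$ for any $d'>d$\\[4pt]
This paper&flow matching, ODE&$\alpha\le\beta$&$\W_p$, $p\le\infty$&$n_p^{-\frac\beta d}+n_p^{-\frac{\alpha+1}{2\alpha+d}}$\\
\bottomrule
\end{tabular}}
\end{table}

\begin{theorem}[Main result]\label{thm:main}
Let $d\ge3$, $1\le p\le\infty$ and $0<\alpha\le\beta$; for $p=\infty$, the value $\alpha=0$ is also allowed. Take $h=(K_0/n_p)^{1/(2\alpha+d)}$. Then, for all sufficiently large $n$,
\[
\sup_{\pi_1\in\mathcal P}\E\,\W_p(\widehat\pi_1,\pi_1)\le C\Big(n_p^{-\frac\beta d}+n_p^{-\frac{\alpha+1}{2\alpha+d}}\Big),
\qquad
\sup_{\pi_1\in\mathcal P}\E\,d_H(\supp\widehat\pi_1,\M)\le C\Big(\frac{\log n}n\Big)^{\frac\beta d}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. The flow of $v^{[\nu]}$ ends exactly at $[\nu]$, so no stability estimate for the ODE is needed. The work lies in finding out which candidate the loss selects. Times near $1$ force its manifold to pass almost through every observation, and this determines the geometry down to scale $n^{-1/d}$. Given the manifold, the loss is essentially a negative log-likelihood, so each cell receives exactly its empirical mass. The approximation error of the density thus moves mass only within cells, over a distance of order $h$. The volume element, which has only $\beta-1$ derivatives, is never approximated at scale $h$; this is why the restriction $\alpha\le\beta-1$ disappears.

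\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose that $R$ and $L$ are large enough and that $r_0$ and $f_{\min}$ are small enough, depending only on $D,d,\alpha,\beta$. For $1\le p\le\infty$ and large $n$,
\[
\inf_{\widetilde\pi}\sup_{\pi_1\in\mathcal P}\E\,\W_p(\widetilde\pi,\pi_1)\ge c\Big(n_p^{-\frac\beta d}+n_p^{-\frac{\alpha+1}{2\alpha+d}}\Big),
\qquad
\inf_{\widetilde\M}\sup_{\pi_1\in\mathcal P}\E\,d_H(\widetilde\M,\M)\ge c\Big(\frac{\log n}n\Big)^{\frac\beta d},
\]
where the infima run over all estimators. Moreover, there is a bounded subset of $C^\infty(\R^D)$ such that, even if $f$ is known to be the restriction of one of its members, the minimax $\W_\infty$ risk is at least $c\,(n_\infty^{-\beta/d}+n^{-(\beta+1)/(2\beta+d)})$.
\end{theorem}

Thus Theorem~\ref{thm:main} is sharp up to constants, and smoothness beyond $\alpha=\beta$ can improve the $\W_\infty$ rate by at most a logarithmic factor. The proof is in Appendix~\ref{app:lower}. For finite $p$ and for $d_H$, its constructions are standard \citep{nwb,divol,ty23,kimzhou}; we give one argument that also covers $p=\infty$.

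The geometric term dominates exactly when $d(\alpha+1-\beta)>2\alpha\beta$. For example, take $\alpha=\beta=2$ and $d=12$. The minimax $\W_2$ rate is then $n^{-1/6}$, whereas a result restricted to $\alpha\le\beta-1$ gives at best $n^{-1/7}$. Table~\ref{tab} summarizes the comparison.

\begin{corollary}[Unknown dimension]\label{cor:dim}
Theorem~\ref{thm:main} remains true if $\mathcal U_h$ is replaced by the union, over $d'=1,\dots,D-1$, of the classes built for dimension $d'$ with resolution $(K_0/n_p)^{1/(2\alpha+d')}$.
\end{corollary}

\begin{corollary}[ReLU networks and finitely many noise draws]\label{cor:relu}
In the setting of Theorem~\ref{thm:res}, there are an integer $m_0\le n^C$ and a finite class of ReLU networks with at most $n^C$ parameters each, both independent of $\pi_1$ and of the data, with the following property. Let $Z_{il}$ be independent standard Gaussian vectors, and let $\widehat v$ minimize
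\begin{equation}\label{eq:mc}
\frac1{nm_0}\sum_{i=1}^n\sum_{l=1}^{m_0}\int_0^{1-\tb}\frac t{1-t}\big|u(tY_i+(1-t)Z_{il},t)-(Y_i-Z_{il})\big|^2dt
\end{equation}
over this class. Then, for every $p<\infty$, the law $\widehat\pi_{1-\tb}$ satisfies the $\W_p$ bounds of Theorems~\ref{thm:res} and~\ref{thm:main}.
\end{corollary}

\section{Discussion}

Regression along the linear interpolation does not by itself limit the accuracy with which a manifold is learned. A single minimization of \eqref{eq:loss} resolves the geometry at scale $n^{-1/d}$ and the density at scale $n^{-1/(2\alpha+d)}$. Our class achieves this by sharing its parameters across time, so that the geometry learned near $t=1$ is used at all times.

\paragraph{Future work.}
The results are statistical: we give no efficient algorithm for \eqref{eq:erm}, the ODE is solved exactly, the constants depend on $D$, and the class depends on $\alpha$, $\beta$ and the bounds in Assumption~\ref{ass:M}. We do not know whether the same rates hold for the unweighted loss with one noise draw and a separate network on each time interval. For $d=2$ we do not claim that our logarithmic factor is sharp.

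\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{The one-sided Lipschitz condition}

\begin{proof}[Proof of Proposition~\ref{prop:osl}]
By Motzkin's theorem, a closed subset of $\R^D$ in which every point of $\R^D$ has a unique nearest point is convex. A compact manifold of positive dimension without boundary is not convex. So some $x$ has two nearest points $y_1\ne y_2$ in $\M$.

Fix $a\in(0,1)$ and put $x_i=x+a(y_i-x)$. By the equality case of the triangle inequality, $y_i$ is the only nearest point to $x_i$. The vector $m^{\pi_1}(tx_i,t)$ is the mean of the law proportional to $\exp(-\frac{t^2|x_i-y|^2}{2(1-t)^2})\,\pi_1(dy)$. Since $\supp\pi_1=\M$, it tends to $y_i$ as $t\uparrow1$. Therefore
\[
(1-t)\big(v^\star(tx_1,t)-v^\star(tx_2,t)\big)\longrightarrow(y_1-y_2)-(x_1-x_2)=(a^{-1}-1)(x_1-x_2).
\]
Take the inner product with $x_1-x_2$ and apply the mean value theorem. This gives $\liminf_{t\uparrow1}(1-t)\sup_x\mu_2(\partial_xv^\star)\ge a^{-1}-1$. Now let $a\downarrow0$.
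\end{proof}

\section{Geometric preliminaries}

From now on $n$ is large, $h_0$ is small, and $h$ is in the range of Theorem~\ref{thm:res}. In particular $h^{-1}\le h^{-d}\le n$. We write $\epsilon=n^{-1/d}$.

We use the following standard consequences of Assumption~\ref{ass:M}; see \citet[Theorems~4.8 and~4.18]{federer} and \citet{aamari}. They hold uniformly over $\mathfrak M$, with a constant $r_1>0$.
\begin{enumerate}[label=(G\arabic*),leftmargin=*,itemsep=2pt]
\item For $y\in\M$ and $r\le r_1$, we have $\M\cap B(y,r)\subset\Psi_y(\{|u|\le r\})\subset\M\cap B(y,2r)$. Also $|G_y(u)|\le C|u|^2$, $\|DG_y(u)\|\le C|u|$ and $\|\Pi_x-\Pi_y\|\le C|x-y|$. For $r\le C$, we have $\Vol(\M\cap B(y,r))\asymp r^d$.
\item On the $r_1$-neighborhood of $\M$, the nearest-point map is well defined and Lipschitz, and it moves points in a direction normal to $\M$ at their image.
\item If $\|\Pi_E-\Pi_y\|\le1/2$, then $x\mapsto\Pi_E(x-y)$ is injective on $\M\cap B(y,r_1)$. Its inverse is defined on $E\cap B(0,r_1/4)$ and has $C^\beta$ norm at most $C$. This is the inverse function theorem.
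\end{enumerate}
Every $\M'\in\mathfrak M$ carries a candidate. Indeed, take for $S$ a maximal $h$-separated set among the lattice points within $h/20$ of $\M'$; then $|S|\le Ch^{-d}\le n$, so weights exist. Each cell $V_s$ contains the open ball of radius $h/2$ about $s$. By (G1), every candidate therefore satisfies
\begin{equation}\label{eq:gbounds}
\Vol(V_s\cap\M')\asymp h^d,\qquad c/n\le g\le Cn .
\end{equation}

\subsection{Manifolds that pass through the data}

By equivalence of norms and scaling, there is $C_\beta\ge1$ such that every vector-valued polynomial $P$ of degree at most $k_\beta$ on $\R^d$ satisfies
\begin{equation}\label{eq:markov}
\sup_{|u|\le2r}\|DP(u)\|\le\frac{C_\beta}r\sup_{|u|\le r}|P(u)|\qquad(r>0).
\end{equation}
Put $\kappa=1/(2C_\beta)$. For $x\in\M$, define the \emph{local spacing} $\rho(x)$ as the smallest $r\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ such that every point of $\M\cap B(x,2r)$ is within $\kappa r$ of an observation.

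\begin{lemma}\label{lem:geom}
Suppose that $\sup_\M\rho$ is below a small constant, and let $\M'\in\mathfrak M$ satisfy $\dist(Y_i,\M')\le\epsilon^\beta$ for all $i$. Then the nearest-point map $\tau:\M\to\M'$ is a Lipschitz bijection. Writing $\Pi'_z$ for the tangent projections of $\M'$, we have
\[
|\tau x-x|\le C_1\rho(x)^\beta,\qquad\|\Pi'_{\tau x}-\Pi_x\|\le C\rho(x)^{\beta-1},\qquad|\Jac\tau(x)-1|\le C\rho(x)^\beta,
\]
the last for almost every $x$.
\end{lemma}

\begin{proof}
Each $x\in\M$ is within $2\rho(x)$ of $\M'$, so $\tau$ is defined and Lipschitz by (G2).

\emph{Distance and angle.} Fix $x$, and write $r=\rho(x)$, $x'=\tau x$ and $\Pi'=\Pi'_{x'}$. Let $G'$ be the graph function of $\M'$ at $x'$. On $B(x',r_1)$, define
\[
F(z)=(I-\Pi')(z-x')-G'(\Pi'(z-x')).
\]
This function has bounded $C^\beta$ norm and vanishes on $\M'$. Hence $|F(Y_i)|\le C\epsilon^\beta\le Cr^\beta$ for $Y_i\in B(x',r_1/2)$. The function $\phi=F\circ\Psi_x$ has bounded $C^\beta$ norm on $\{|u|\le2r\}$. Since $x-x'$ is normal to $\M'$, $G'(0)=0$ and $DG'(0)=0$, we have
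\[
\phi(0)=x-x',\qquad D\phi(0)=(I-\Pi')|_{\mathsf T_x\M}.
\]
Let $P$ be the Taylor polynomial of $\phi$ at $0$ of degree $k_\beta$, and let $A=\sup_{|u|\le r}|P(u)|$. If $|u|\le r$, some $Y_i$ is within $\kappa r$ of $\Psi_x(u)$. By (G1), $Y_i=\Psi_x(u_i)$ with $|u_i-u|\le\kappa r$. Taylor's theorem gives $|P(u_i)|\le Cr^\beta$. By \eqref{eq:markov}, $A\le Cr^\beta+A/2$. So $|\phi(0)|\le Cr^\beta$ and $\|D\phi(0)\|\le Cr^{\beta-1}$. These are the first two bounds, because $\|\Pi'-\Pi_x\|=\|(I-\Pi')\Pi_x\|$ for subspaces of equal dimension.

\emph{Bijectivity.} Suppose $\tau z=\tau x$ with $z\in\M$. Then $z-x$ is short and normal to $\M'$ at $x'$, so (G1) gives
\[
|z-x|=|(I-\Pi')(z-x)|\le Cr^{\beta-1}|z-x|+C|z-x|^2.
\]
This forces $z=x$. By invariance of domain, $\tau(\M)$ is open in $\M'$. It is also compact, and $\M'$ is connected, so $\tau(\M)=\M'$.

\emph{Jacobian.} For $z\in\M$, we have $\Pi'_{\tau z}(z-\tau z)=0$. Hence
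\[
|\Pi'(z-x)-\Pi'(\tau z-\tau x)|=|(\Pi'-\Pi'_{\tau z})(z-\tau z)|\le C|z-x|\,|z-\tau z|.
\]
Let $z\to x$ at a point where $\tau$ is differentiable. Since $D\tau(x)$ takes values in $\mathsf T_{x'}\M'$, we get $\|D\tau(x)-\Pi'|_{\mathsf T_x\M}\|\le Cr^\beta$. By Pythagoras, the singular values of $\Pi'|_{\mathsf T_x\M}$ lie between $(1-Cr^{2\beta-2})^{1/2}$ and $1$. As $2\beta-2\ge\beta$, the third bound follows.
\end{proof}

We write $\delta(x)=C_1\rho(x)^\beta$. This function depends on the data, but not on $\M'$.

\subsection{Cells}

The cells of the fitted candidate depend on the data. We control them through deterministic families that contain all the possibilities. Let
\[
\Lambda_\M=\{s\in\Lambda:\dist(s,\M)\le h/10\},\qquad\text{so that}\quad|\Lambda_\M|\le Ch^{-d}.
\]
For $s\in\Lambda_\M$, let $y_s$ be its nearest point in $\M$, and put $B_s=\M\cap B(s,4h)$. Let $\mathcal V_s$ be the family of cells $V_s$ that arise from $h$-separated sets $S\subset\Lambda$ containing $s$. A cell is determined by $S\cap B(s,6h)$, so $|\mathcal V_s|\le C$. Each $V\in\mathcal V_s$ contains $B(y_s,h/3)$, so $\pi_1(V)\asymp h^d$.

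Let $H_s$ be the union of the hyperplanes that bisect $s$ and some $s'\in\Lambda_\M$ with $h\le|s-s'|\le5h$. We claim that
\begin{equation}\label{eq:slab}
\Vol\{x\in B_s:\dist(x,H_s)\le\zeta\}\le Ch^{d-1}\zeta\qquad(\zeta>0).
\end{equation}
There are boundedly many such hyperplanes. The unit normal $e=(s'-s)/|s'-s|$ of each satisfies $|(I-\Pi_{y_s})e|\le(h/5+Ch^2)/h\le1/4$ by (G1). So on $\{|u|\le5h\}$, the function $u\mapsto\langle e,\Psi_{y_s}(u)\rangle$ has derivative at least $1/2$ in the direction of $\Pi_{y_s}e$. Fubini's theorem gives \eqref{eq:slab}.

Define the geometric, stochastic and total errors at $s\in\Lambda_\M$ by
\begin{gather*}
b_s=h^{-d}\int_{B_s}\Big(\frac{\delta(x)}h+\mathbf 1\{\dist(x,H_s)\le\delta(x)\}\Big)dx,\\
z_s=h^{-d}\sup\big\{|(\Pn-\pi_1)(Q\mathbf 1_V)|:V\in\mathcal V_s,\ E\in\mathcal E,\ Q\in\mathcal Q_{s,E},\ \|Q\|\le1\big\},\\
e_s=h^\alpha+b_s+z_s+n^{-1}.
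\end{gather*}
Let $\Omega$ be the event on which the following hold, with a large constant $C_2$.
\begin{enumerate}[label=(E\arabic*),leftmargin=*,itemsep=0pt]
\item $\sup_\M\rho\le C_2(\log n/n)^{1/d}$.
\item For all $s\in\Lambda_\M$ and $V\in\mathcal V_s$, we have $z_s\le1$ and $\Pn(V)\ge\pi_1(V)/2$.
\item For all $s\in\Lambda_\M$, no observation in $B_s$ is within $n^2\sigma$ of $H_s$.
\end{enumerate}
On $\Omega$, \eqref{eq:slab} and $\beta\ge2$ give
\begin{equation}\label{eq:sup}
\sup_\M\delta+h\max_sb_s\le Cn_\infty^{-\beta/d}\le h/20,\qquad\max_se_s\le C.
\end{equation}

\section{Proofs of Theorems~\ref{thm:res} and~\ref{thm:main}}\label{app:main}

Write $\widehat v=v^{[\widehat\nu]}$, where $\widehat\nu=\widehat g\Vol_{\M'}$ is a candidate. By Lemma~\ref{lem:flow}, $\widehat\pi_1=[\widehat\nu]$. Hence
\[
\W_\infty(\widehat\pi_1,\widehat\nu)\le\sigma^3,\qquad d_H(\supp\widehat\pi_1,\M')\le\sigma^3,
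\]
and $\W_p(\widehat\pi_{1-\tb},\widehat\pi_1)\le C\sigma$ for $p<\infty$. These terms are negligible. The distances $\W_p(\widehat\nu,\pi_1)$ and $d_H(\M',\M)$ never exceed $2R$, and $\Pp(\Omega^c)\le Cn^{-\beta}$ by Lemma~\ref{lem:emp}. So $\Omega^c$ is negligible too.

On $\Omega$, Lemmas~\ref{lem:erm} and~\ref{lem:geom} give $d_H(\M',\M)\le\sup\delta$. With \eqref{eq:sup}, this proves part~A. For part~B we may assume $p\ge2$, since $\W_p$ increases with $p$. Lemma~\ref{lem:acc} bounds $\W_p(\widehat\nu,\pi_1)$ by $C\Xi_p$ on $\Omega$, and Lemma~\ref{lem:emp} bounds $\E[\Xi_p\mathbf 1_\Omega]$ as required. This proves Theorem~\ref{thm:res}.

The resolution in Theorem~\ref{thm:main} is admissible for large $n$. It satisfies $n_ph^{2\alpha+d}=K_0\ge1$, so $\Gamma_p(h)\le h^{\alpha+1}\le Cn_p^{-(\alpha+1)/(2\alpha+d)}$. Theorem~\ref{thm:main} follows.\qed

\section{Error accumulation}

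Let $2\le p\le\infty$, and let $q\in[1,2]$ be its conjugate exponent. Norms $\|\cdot\|_p$ of functions are taken on $\M$. For $\phi\in C^1(\R^D)$, we write $\nabla\phi$ for the ambient gradient and $\phi_A$ for the volume average of $\phi$ on $A\subset\M$. For a finite family of numbers, put
\[
\|(a_\iota)\|_{p,r}=\Big(r^d\sum_\iota|a_\iota|^p\Big)^{1/p},\qquad\|(a_\iota)\|_{\infty,r}=\max_\iota|a_\iota|.
\]

\begin{lemma}[Wasserstein bound]\label{lem:dual}
Let $f_0,f_1\ge c$ be bounded probability densities on $\M$. If $|\int\phi\,(f_1-f_0)|\le A\|\nabla\phi\|_q$ for all $\phi\in C^1(\R^D)$, then $\W_p(f_0\Vol,f_1\Vol)\le CA$.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, there is $F\in L^p(\M;\R^D)$ with $\|F\|_p\le A$ and $\int\phi\,(f_1-f_0)=\int F\cdot\nabla\phi$ for all $\phi$. Put $f_\theta=(1-\theta)f_0+\theta f_1$. The curve $\lambda_\theta=f_\theta\Vol$ solves the continuity equation in $\R^D$ with velocity $F/f_\theta$. For $1<p<\infty$, the $\W_p$ distance between the endpoints of such a curve is at most the time integral of the $L^p(\lambda_\theta)$ norm of its velocity \citep[Theorem~8.3.1]{ags}. This is at most $c^{1/p-1}A$. For $p=\infty$, the same result gives $\W_{p'}\le A/c$ for every finite $p'>1$, and we let $p'\to\infty$.
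\end{proof}

Call a Borel set $A\subset\M$ an \emph{$r$-patch} if it has diameter at most $Cr$ and volume at least $cr^d$.

\begin{lemma}\label{lem:poinc}
Let $r\le4R$. Let $(A_\iota,A'_\iota)$ be pairs of $r$-patches with $\dist(A_\iota,A'_\iota)\le Cr$, and suppose that each ball of radius $r$ meets $A_\iota$ for at most $C$ indices $\iota$. Then, for all real $a_\iota$,
\begin{gather}
\Big(\sum_\iota\|\phi-\phi_{A_\iota}\|_{L^q(A'_\iota)}^q\Big)^{1/q}\le Cr\|\nabla\phi\|_q,\label{eq:p1}\\
\Big|\sum_\iota a_\iota(\phi_{A_\iota}-\phi_{A'_\iota})\Big|\le Cr\,\|(r^{-d}a_\iota)\|_{p,r}\,\|\nabla\phi\|_q.\label{eq:p2}
\end{gather}
\end{lemma}

\begin{proof}
For $y\in\M$, $r'>0$ and $B=\M\cap B(y,r')$, we have
\[
\|\phi-\phi_B\|_{L^q(B)}\le Cr'\|\nabla\phi\|_{L^q(\M\cap B(y,Cr'))}.
\]
For $r'\le r_1$, this is the Poincar\'e inequality on a Euclidean ball, read in the chart $\Psi_y$. For $r'>r_1$, it follows from $\|\phi-\phi_\M\|_q\le C\|\nabla\phi\|_q$. To prove the latter, cover $\M$ by boundedly many balls of radius $r_1/3$ centered on $\M$. Two intersecting ones lie in a common ball of radius $r_1$, so their averages differ by at most $C\|\nabla\phi\|_q$. Their intersection graph is connected because $\M$ is.

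Apply the inequality to a ball $B$ of radius $Cr$ that contains $A_\iota\cup A'_\iota$. Since $\Vol A_\iota\asymp\Vol B$, we may replace $\phi_B$ by $\phi_{A_\iota}$. The enlarged balls have bounded overlap, which gives \eqref{eq:p1}. Next, $|\phi_{A_\iota}-\phi_{A'_\iota}|\le Cr^{-d/q}\|\phi-\phi_{A_\iota}\|_{L^q(A'_\iota)}$. H\"older's inequality then gives \eqref{eq:p2}.
\end{proof}

Put $h_j=2^jh$, and let $j^*$ be the first index with $h_j>2R$. For $0\le j\le j^*$, fix the Voronoi partition $\mathcal A_j$ of $\M$ generated by a deterministic maximal $h_j$-separated subset of $\M$. Its members are $h_j$-patches, and $\mathcal A_{j^*}=\{\M\}$. Let $\mathcal F_0$ consist of the nonempty sets $V\cap A$ with $s\in\Lambda_\M$, $V\in\mathcal V_s$ and $A\in\mathcal A_0$. For $j\ge1$, let $\mathcal F_j$ consist of the nonempty sets $A\cap A'$ with $A\in\mathcal A_{j-1}$ and $A'\in\mathcal A_j$. Define
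\[
U_j=\big\|\big(h_j^{-d}(\Pn-\pi_1)(A)\big)_{A\in\mathcal F_j}\big\|_{p,h_j},\qquad
\Xi_p=\|\delta\|_p+h\,\|(e_s)_{s\in\Lambda_\M}\|_{p,h}+\sum_{j=0}^{j^*}h_jU_j .
\]

\begin{lemma}[Error accumulation]\label{lem:acc}
On $\Omega$, every candidate $\widehat\nu$ for which $v^{[\widehat\nu]}$ satisfies \eqref{eq:erm} has $\W_p(\widehat\nu,\pi_1)\le C\Xi_p$.
\end{lemma}

\begin{proof}
We use Lemmas~\ref{lem:erm} and~\ref{lem:cell} and their notation. The measure $(\tau^{-1})_\#\widehat\nu$ has density $\widetilde g\asymp1$ on $\M$. Coupling through $\tau$ gives $\W_p(\widehat\nu,\widetilde g\Vol)\le C\|\delta\|_p$. It remains to compare $\widetilde g$ with $f$ by Lemma~\ref{lem:dual}.

Write $\phi_s=\phi_{V_s\cap\M}$. The sets $\widetilde V_s=\tau^{-1}(V_s\cap\M')$ partition $\M$, and $\int_{\widetilde V_s}\widetilde g=w_s=\Pn(V_s)$. Therefore
\begin{align*}
\int\phi\,(\widetilde g-f)={}&\sum_{s\in S}\int_{\widetilde V_s}(\phi-\phi_s)(\widetilde g-f)
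+\sum_{s\ne s'}(\phi_s-\phi_{s'})\,\pi_1(V_s\cap\widetilde V_{s'})\\
&+\sum_{s\in S}\phi_s\,(\Pn-\pi_1)(V_s).
\end{align*}

For the first sum, note that $\widetilde V_s\subset B_s$. By \eqref{eq:p1} and Lemma~\ref{lem:cell}, its absolute value is at most
\[
Ch\|\widetilde g-f\|_p\|\nabla\phi\|_q\le Ch\big(\|(e_s)\|_{p,h}+\|\delta\|_p\big)\|\nabla\phi\|_q.
\]

In the second sum, only pairs with $|s-s'|\le5h$ contribute, and $\pi_1(V_s\cap\widetilde V_{s'})\le Ch^db_s$ by Lemma~\ref{lem:erm}(b). By \eqref{eq:p2}, its absolute value is at most $Ch\|(b_s)\|_{p,h}\|\nabla\phi\|_q$.

For the third sum, let $\phi^{(-1)}$ equal $\phi_s$ on $V_s\cap\M$, and let $\phi^{(j)}$ equal $\phi_A$ on each $A\in\mathcal A_j$. Since $\phi^{(j^*)}$ is constant, the sum equals
\[
\sum_{j=0}^{j^*}(\Pn-\pi_1)\big(\phi^{(j-1)}-\phi^{(j)}\big).
\]
Split the $j$th term over the intersections of the two partitions involved. These intersections belong to $\mathcal F_j$, so \eqref{eq:p2} bounds the term by $Ch_jU_j\|\nabla\phi\|_q$. Lemma~\ref{lem:dual} completes the proof.
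\end{proof}

\section{Velocity field}

\subsection{Properties}

In this subsection $\nu$ is any law on $B(0,R+1)$.

\begin{lemma}\label{lem:flow}
The solution of \eqref{eq:ode} with $\widehat v=v^\nu$ has the law of $tY+(1-t)Z$ at each time $t<1$. As $t\uparrow1$, it converges almost surely to a limit with law $\nu$. For $p<\infty$, its law at time $t$ is within $C(1-t)$ of $\nu$ in $\W_p$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:vel} gives $\partial_xm^\nu=t(1-t)^{-2}\mathrm{Cov}(Y\mid X_t=x)$. So $v^\nu(\cdot,t)$ is $C(1-t)^{-3}$-Lipschitz. For a test function $\phi$, we have $\frac d{dt}\E\phi(X_t)=\E[\nabla\phi(X_t)\cdot v^\nu(X_t,t)]$. Thus the laws of $X_t$ solve the continuity equation with field $v^\nu$. For a Lipschitz field, that solution is the image of the initial law under the flow \citep[Section~8.1]{ags}. This proves the first claim.

By Jensen's inequality, $\E\int_0^1|v^\nu(\widehat X_t,t)|\,dt\le\E|Y-Z|<\infty$. So almost every path has finite length and converges. The remaining claims follow from $X_t-Y=(1-t)(Z-Y)$.
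\end{proof}

Write $\Lh(v^\nu)=\frac1n\sum_i\ell(\nu;Y_i)$, where $\ell(\nu;Y_i)\ge0$ is the $i$th integral in \eqref{eq:loss}.

\begin{lemma}\label{lem:loss}
For $|y|\le R$,
\begin{equation}\label{eq:id}
\ell(\nu;y)=-\frac D2-\E_Z\log\int e^{-|y+\sigma Z-y'|^2/(2\sigma^2)}\,\nu(dy').
\end{equation}
Consequently $|\ell([\nu];y)-\ell(\nu;y)|\le C\sigma$, and
\begin{equation}\label{eq:two}
\frac{\dist(y,\supp\nu)^2}{4\sigma^2}-D\le\ell(\nu;y)\le-\log\nu(B(y,\sigma))+D+1.
\end{equation}
\end{lemma}

\begin{proof}
For $a\ge0$, put
\[
F(a)=-\E\log\int e^{aZ\cdot(y'-y)-a^2|y'-y|^2/2}\,\nu(dy'),
\]
and let $\langle\cdot\rangle$ denote the average over $y'$ under the corresponding tilted law. Gaussian integration by parts gives $\E[Z\cdot\langle y'-y\rangle]=a\,\E[\langle|y'-y|^2\rangle-|\langle y'-y\rangle|^2]$. Hence
\[
F'(a)=\E\big[a\langle|y'-y|^2\rangle-Z\cdot\langle y'-y\rangle\big]=a\,\E|\langle y'\rangle-y|^2 .
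\]
Take $a=t/(1-t)$ and $x=ty+(1-t)Z$. Then $\langle y'\rangle=m^\nu(x,t)$, and
\[
v^\nu(x,t)-(y-Z)=\frac{m^\nu(x,t)-y}{1-t},\qquad a\,da=\frac{t\,dt}{(1-t)^3}.
\]
Since $F(0)=0$, we obtain $\ell(\nu;y)=F(1/\sigma)$. Completing the square gives \eqref{eq:id}.

Rounding changes the exponent in \eqref{eq:id} by at most $C\sigma(1+|Z|)$, which gives the second claim. For \eqref{eq:two}, use
$\frac12|y-y'|^2-\sigma^2|Z|^2\le|y+\sigma Z-y'|^2\le2|y-y'|^2+2\sigma^2|Z|^2$.
\end{proof}

\subsection{Estimation}

Throughout this subsection we work on $\Omega$. We let $\widehat\nu=\widehat g\Vol_{\M'}$ be any candidate for which $v^{[\widehat\nu]}$ satisfies \eqref{eq:erm}, and we denote its ingredients by $S,E_s,Q_s,w_s$.

\begin{lemma}\label{lem:erm}
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*,itemsep=0pt]
\item For all $i$, we have $\dist(Y_i,\M')\le n\sigma\le\epsilon^\beta$. Hence Lemma~\ref{lem:geom} applies.
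\item We have $S\subset\Lambda_\M$, and the cells cover $\M$. The sets $\widetilde V_s=\tau^{-1}(V_s\cap\M')\subset B_s$ satisfy $\Vol\big(\widetilde V_s\,\triangle\,(V_s\cap\M)\big)\le h^db_s$.
\item Every candidate $g\Vol_{\M'}$ with the same $\M'$ and $S$ satisfies $\Pn(\log\widehat g)\ge\Pn(\log g)-Cn^{-3}$.
\item For all $s\in S$, we have $w_s=\Pn(V_s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\nu$ be any candidate on the true manifold. By \eqref{eq:gbounds}, $\nu(B(Y_i,\sigma))\ge c\sigma^d/n$. So Lemma~\ref{lem:loss} gives
\begin{equation}\label{eq:comp}
\Lh(v^{[\widehat\nu]})\le d\log(1/\sigma)+\log n+C\le C\log n.
\end{equation}
All summands of the loss are nonnegative, so each is at most $Cn\log n$. The lower bound in \eqref{eq:two} then yields $\dist(Y_i,\M')^2\le C\sigma^2n\log n\le n^2\sigma^2$.

(b) By Lemma~\ref{lem:geom} and \eqref{eq:sup}, $d_H(\M,\M')\le h/20$. Hence $S\subset\Lambda_\M$. Moreover, if $x\in\M$ and $|x'-x|\le h/20$, then $x'$ is within $2.1h$ of $S$, and so lies in a cell. If in addition $s(x)\ne s(x')$, these two centers are at most $5h$ apart, and the segment $[x,x']$ meets their bisector. In that case
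\begin{equation}\label{eq:cross}
x\in B_s\quad\text{and}\quad\dist(x,H_s)\le|x-x'|\qquad\text{for both }s\in\{s(x),s(x')\}.
\end{equation}
Taking $x'=\tau x$ gives the volume bound.

(c) By \eqref{eq:cross} and (E3), the ball $B_i'=B(Y_i,n^2\sigma)$ lies in a single cell. The polynomials of a candidate are $C/h$-Lipschitz on their cells. Hence $|\log g-\log g(Y_i)|\le Cn^2\sigma/h\le Cn^{-3}$ on $B_i'$.

Let $\lambda_{i,Z}$ be the law proportional to $e^{-|Y_i+\sigma Z-y'|^2/(2\sigma^2)}\Vol_{\M'}(dy')$. By \eqref{eq:id},
\[
\ell(g\Vol_{\M'};Y_i)=A_i-\E_Z\log\lambda_{i,Z}(g),
\]
where $A_i$ depends on $\M'$ but not on $g$. Suppose $|Z|\le n$. By (a), a part of $\M'$ of volume at least $c\sigma^d$ is within $3n\sigma$ of $Y_i+\sigma Z$. Points outside $B_i'$ are at distance at least $(n^2-n)\sigma$. Therefore
\[
\lambda_{i,Z}(\M'\setminus B_i')\le C\sigma^{-d}e^{9n^2/2-(n^2-n)^2/2}\le e^{-n}.
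\]
With \eqref{eq:gbounds}, this gives $\log\lambda_{i,Z}(g)=\log g(Y_i)+O(n^{-3})$. The event $|Z|>n$ has probability at most $e^{-n}$, and on it both logarithms are $O(\log n)$. Including the rounding error, we get
\[
\Lh\big(v^{[g\Vol_{\M'}]}\big)=\frac1n\sum_iA_i-\Pn(\log g)+O(n^{-3}).
\]
This applies to both $g$ and $\widehat g$, so (c) follows from \eqref{eq:erm}.

(d) By (E2) and (b), the numbers $\Pn(V_s)$ are admissible weights. Apply (c) with these weights and with the polynomials unchanged. We get $\sum_s\Pn(V_s)\log(\Pn(V_s)/w_s)\le Cn^{-3}$. Pinsker's inequality gives $|w_s-\Pn(V_s)|\le Cn^{-3/2}<1/n$. Both numbers are multiples of $1/n$, so they are equal.
\end{proof}

By the area formula, $(\tau^{-1})_\#\widehat\nu$ has density $\widetilde g=(\widehat g\circ\tau)\Jac\tau$ on $\M$.

\begin{lemma}\label{lem:cell}
For each $s\in S$, almost everywhere on $\widetilde V_s$, we have $c\le\widetilde g\le C$ and $|\widetilde g-f|\le C(e_s+\delta)$.
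\end{lemma}

\begin{proof}
Write $V=V_s$ and $E=E_s$.

\emph{Step 1: approximation.} By Definition~\ref{def:cand}(iii), (G1) for $\M'$, and Lemma~\ref{lem:geom},
\[
\|\Pi_E-\Pi_{y_s}\|\le\tfrac14+Ch+C\rho(y_s)^{\beta-1}\le\tfrac12 .
\]
By (G3), $u=\Pi_E(x-s)$ is therefore a $C^\beta$ coordinate on a part of $\M$ that contains $B_s$. Since $\alpha\le\beta$, the function $\log f$ has bounded $C^\alpha$ norm in this coordinate. Taylor expansion at $u=0$ gives a number $a$ with $|a|\le C$, and $Q^*\in\mathcal Q_{s,E}$, such that
\begin{equation}\label{eq:taylor}
Q^*(s)=0,\qquad\|Q^*\|\le Ch\le1,\qquad|\log f-a-Q^*|\le Ch^\alpha\ \text{ on }B_s.
\end{equation}
For $\alpha\le1$, this holds with $Q^*=0$.

\emph{Step 2: comparison of moments.} Let $Q\in\mathcal Q_{s,E}$ with $\|Q\|\le1$. The function $\psi=Qe^{a+Q^*}$ is bounded by $C$ and is $C/h$-Lipschitz on $B(s,5h)$. We use, in turn, the area formula, Lemmas~\ref{lem:geom} and~\ref{lem:erm}(b), and \eqref{eq:taylor} with the definition of $z_s$:
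\begin{equation}\label{eq:mom}
\int_{V\cap\M'}\psi=\int_{\widetilde V_s}(\psi\circ\tau)\Jac\tau=\int_{V\cap\M}\psi+O(h^db_s)=\Pn(Q\mathbf 1_V)+O(h^de_s).
\end{equation}
Put $I=\int_{V\cap\M'}e^{a+Q^*}$, and let $\nu^*$ be the law with density $e^{a+Q^*}/I$ on $V\cap\M'$. Both $I$ and $w_s=\Pn(V)$ have order $h^d$, by \eqref{eq:gbounds} and (E2). Thus \eqref{eq:mom}, first with $Q=1$ and then in general, gives
\begin{equation}\label{eq:mom2}
|\log(w_s/I)|\le Ce_s,\qquad|\Pn(Q\mid V)-\nu^*(Q)|\le Ce_s\|Q\|\quad(Q\in\mathcal Q_{s,E}).
\end{equation}

\emph{Step 3: the fitted polynomial.} Let $\Delta=Q_s-Q^*$, so that $\Delta(s)=0$ and $\|\Delta\|\le2$. Apply Lemma~\ref{lem:erm}(c) to the candidate in which only $Q_s$ is replaced by $Q^*$, and divide by $\Pn(V)\ge1/n$. This gives
\[
\log\nu^*(e^\Delta)\le\Pn(\Delta\mid V)+Cn^{-2}.
\]
On $[0,1]$, the second derivative of $\theta\mapsto\log\nu^*(e^{\theta\Delta})$ is at least $e^{-4}\Var_{\nu^*}\Delta$. So the left side is at least $\nu^*(\Delta)+c\Var_{\nu^*}\Delta$.

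By (G3) for $\M'$, the image of $V\cap\M'$ under $x\mapsto\Pi_E(x-s)$ contains a ball of radius $ch$ inside $E\cap B(0,3h)$. The image of $\nu^*$ has density at least $ch^{-d}$ on that ball. Equivalence of norms on polynomials, together with $\Delta(s)=0$, gives $\Var_{\nu^*}\Delta\ge c\|\Delta\|^2$. With \eqref{eq:mom2}, we conclude that $c\|\Delta\|^2\le Ce_s\|\Delta\|+Cn^{-2}$. Hence $\|\Delta\|\le Ce_s$.

\emph{Step 4: the density.} On $V$,
\[
\log\widehat g=a+Q^*+\Delta+\log(w_s/I)-\log\nu^*(e^\Delta)=a+Q^*+O(e_s).
\]
By \eqref{eq:taylor}, $Q^*$ is $C$-Lipschitz on $B(s,5h)$. So Lemma~\ref{lem:geom} and \eqref{eq:taylor} give $|\log\widetilde g-\log f|\le C(e_s+\delta)$ almost everywhere on $\widetilde V_s$. The right side is bounded by \eqref{eq:sup}, and both claims follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Work on the event $\Omega$ for the true dimension, and let $d'$ be the dimension of the fitted manifold $\M'$. The bound \eqref{eq:comp} and the distance bound in Lemma~\ref{lem:erm}(a) hold with the same proofs. By (E1), $\M$ then lies within $r=C(\log n/n)^{1/d}$ of $\M'$. Now $\M'$ can be covered by $Cr^{-d'}$ balls of radius $r$, while covering $\M$ takes at least $cr^{-d}$ balls of radius $2r$. So $d'\ge d$ for large $n$.

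By (G1), $\int_{\M'}e^{-|x-y'|^2/(2\sigma^2)}dy'\le C\sigma^{d'}$ for every $x$. By \eqref{eq:id} and \eqref{eq:gbounds}, the loss is therefore at least $d'\log(1/\sigma)-\log n-C$. Since $\log(1/\sigma)\ge6\log n$, this contradicts \eqref{eq:comp} if $d'>d$. Hence $d'=d$, and $\widehat v$ satisfies \eqref{eq:erm} for the class of the true dimension.
\end{proof}

\section{Empirical process results}

\begin{lemma}\label{lem:emp}
If $C_2$ and $K_0$ are large enough, then $\Pp(\Omega^c)\le Cn^{-\beta}$. For $2\le p\le\infty$,
\[
\E[\Xi_p\mathbf 1_\Omega]\le C\big(n_p^{-\beta/d}+h^{\alpha+1}+\Gamma_p(h)\big).
\]
\end{lemma}

\begin{proof}
\emph{Spacings.} We always have $\rho\le4R/\kappa$. Let $r=2^j\epsilon\le4R/\kappa$. The set $\M\cap B(x,2r)$ is covered by boundedly many balls of radius $\kappa r/2$ centered on $\M$, each of probability at least $cr^d$. If each contains an observation, then $\rho(x)\le r$. Hence
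\[
\Pp(\rho(x)>r)\le Ce^{-cnr^d},\qquad\text{and so}\qquad\E\,\delta(x)^k\le C_k\epsilon^{\beta k}\quad(k\ge1).
\]
Covering all of $\M$ takes at most $Cn$ such balls. So (E1) fails with probability at most $n^{-\beta}$ when $C_2$ is large.

\emph{Geometric terms.} Let $p<\infty$. The moment bound gives $\E\|\delta\|_p\le C\epsilon^\beta$. We next apply Minkowski's integral inequality, then Markov's inequality with $k=2p$, then \eqref{eq:slab} on dyadic ranges of $\dist(x,H_s)$:
\begin{align*}
(\E b_s^p)^{1/p}&\le\frac{C\epsilon^\beta}h+h^{-d}\int_{B_s}\Pp\big(\delta(x)\ge\dist(x,H_s)\big)^{1/p}dx\\
&\le\frac{C\epsilon^\beta}h+Ch^{-d}\int_{B_s}\min\Big\{1,\frac{\epsilon^{2\beta}}{\dist(x,H_s)^2}\Big\}dx\le\frac{C\epsilon^\beta}h .
\end{align*}
For $p=\infty$, we use \eqref{eq:sup} instead. In both cases,
\begin{equation}\label{eq:geo}
\E\big[(\|\delta\|_p+h\|(b_s)\|_{p,h})\mathbf 1_\Omega\big]\le Cn_p^{-\beta/d}.
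\end{equation}

\emph{Stochastic terms.} Let $h\le r\le4R$. Let $\mathcal G$ be a deterministic family of at most $Cr^{-d}$ functions, each bounded by $C$ and vanishing outside a set of probability at most $Cr^d$. Bernstein's inequality gives, for $\psi\in\mathcal G$ and $u>0$,
\begin{equation}\label{eq:bern}
\Pp\Big(r^{-d}|(\Pn-\pi_1)\psi|>C\sqrt{\frac u{nr^d}}+\frac{Cu}{nr^d}\Big)\le2e^{-u}.
\end{equation}
Integrate this tail, with a union bound if $p=\infty$, and use $nr^d\ge\log n$. We obtain
\[
\E\big\|\big(r^{-d}(\Pn-\pi_1)\psi\big)_{\psi\in\mathcal G}\big\|_{p,r}\le C\gamma_p(r)(nr^d)^{-1/2},
\]
where $\gamma_p=1$ for $p<\infty$ and $\gamma_\infty(r)=\sqrt{\log(2+1/r)}$. This applies to $U_j$ with $r=h_j$. It also applies to $(z_s)$ with $r=h$. Indeed, up to a constant, the supremum defining $z_s$ is a maximum over boundedly many functions: a monomial in $\Pi_E(x-s)/h$ times $\mathbf 1_V$. Therefore
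\[
\E\Big[h\|(z_s)\|_{p,h}+\sum_jh_jU_j\Big]\le Cn^{-1/2}\sum_{j=0}^{j^*}h_j^{1-d/2}\gamma_p(h_j)\le C\Gamma_p(h).
\]
The parts $h^\alpha$ and $n^{-1}$ of $e_s$ contribute at most $C(h^{\alpha+1}+\Gamma_p(h))$. With \eqref{eq:geo}, this proves the bound on $\Xi_p$.

\emph{The remaining events.} Take $r=h$ and $u=(\beta+1)\log n$ in \eqref{eq:bern}. With probability at least $1-Cn^{-\beta}$, we get $\max_sz_s\le CK_0^{-1/2}$. For large $K_0$ this implies (E2), since $\pi_1(V)\ge ch^d$. Finally, by \eqref{eq:slab}, (E3) fails with probability at most $Cn\cdot h^{-d}\cdot h^{d-1}n^2\sigma\le Cn^4\sigma=Cn^{-\beta}$.
\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Two families.} Work in $\R^{d+1}\subset\R^D$, with coordinates $(u,z)\in\R^d\times\R$. Fix a smooth compact connected hypersurface $\M_0$ without boundary that meets the box $[-1,2]^d\times[-1,1]$ exactly in $[-1,2]^d\times\{0\}$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ that is odd under $u_1\mapsto1-u_1$. Divide $[0,1]^d$ into $N=r^{-d}$ cubes of side $r$, and let $\psi_j$ be the copy of $\psi$ rescaled to the $j$th cube. For $\omega\in\{\pm1\}^N$, put $\psi_\omega=\sum_j\omega_j\psi_j$. With a small constant $a>0$, define $\pi_\omega$ in one of two ways.
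\begin{enumerate}[label=\Roman*.,itemsep=0pt]
\item The manifold is $\M_0$. The density is $(1+ar^\alpha\psi_\omega)/\Vol(\M_0)$ on the flat unit cube, and $1/\Vol(\M_0)$ elsewhere. Put $\theta=r^{\alpha+1}$.
\item The manifold $\M_\omega$ is $\M_0$ with the flat unit cube replaced by the graph of $ar^\beta\psi_\omega$. The law is uniform. Put $\theta=r^\beta$.
\end{enumerate}
The perturbations have $C^\alpha$ and $C^\beta$ norms at most $Ca$, respectively. As $\beta\ge2$, the reach stays bounded below. So both families lie in $\mathcal P$ under the stated condition on the parameters. In both, the piece over each cube has the same probability, at most $1/N$, and this probability does not depend on $\omega$. The conditional law on the $j$th piece depends only on $\omega_j$. The law outside these pieces does not depend on $\omega$.

\emph{Separation.} Let $\chi$ be a smooth cutoff that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\phi_j=r\psi_j(u)\chi(z/r)$ in case I, and $\phi_j=z\psi_j(u)\chi(z/r)$ in case II. Every signed sum of the $\phi_j$ is $C$-Lipschitz. Direct integration gives $\pi_\omega(\phi_j)=\omega_jA$, where $A\asymp\theta r^d$ does not depend on $j$ or $\omega$. Testing against $\sum_{j:\omega_j\ne\omega'_j}\omega_j\phi_j$ gives
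\[
\W_1(\pi_\omega,\pi_{\omega'})\ge c\,\theta\,\#\{j:\omega_j\ne\omega_j'\}/N .
\]
Both laws give the support of $\phi_j$ mass at most $r^d$, so $|\pi_\omega(\phi_j)-\pi_{\omega'}(\phi_j)|\le Cr^d\,\W_\infty(\pi_\omega,\pi_{\omega'})$. Hence $\W_\infty(\pi_\omega,\pi_{\omega'})\ge c\theta$ whenever $\omega\ne\omega'$. In case II we also have $d_H(\M_\omega,\M_{\omega'})\ge c\theta$, because the graphs are uniformly Lipschitz.

\emph{Testing.} Let $\omega$ be uniform. Given an estimator, let $\widehat\omega$ index the member of the family nearest to it. By the triangle inequality, the loss is at least half the distance between the members $\widehat\omega$ and $\omega$.

Condition on the piece in which each observation falls, and let $N_j$ be the count in the $j$th piece. The $N$ testing problems for the signs $\omega_j$ are then independent. If $\varepsilon_j$ are their Bayes errors, the expected number of wrong signs is at least $\sum_j\varepsilon_j$, and $\Pp(\widehat\omega=\omega)\le\prod_j(1-\varepsilon_j)$. So the $\W_1$ risk, and hence every $\W_p$ risk, is at least $c\theta$ if $\sum_j\varepsilon_j\ge cN$. The $\W_\infty$ risk, and in case II the Hausdorff risk, is at least $c\theta$ if $\sum_j\varepsilon_j\ge1/2$ with probability at least $1/2$.

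In case I, take $r\asymp n_p^{-1/(2\alpha+d)}$. One observation in a piece contributes Kullback--Leibler divergence at most $Ca^2r^{2\alpha}$. The Bayes error is at least $\frac14e^{-\mathrm{KL}}$ \citep[Lemma~2.6]{tsybakov}. At least half of the pieces have $N_j\le2nr^d$, and for these $\varepsilon_j\ge\frac14e^{-Ca^2n/n_p}$. For $p<\infty$, this is a constant. For $p=\infty$, it equals $\frac14n^{-Ca^2}$, so $\sum_j\varepsilon_j\to\infty$ when $a$ is small.

In case II, $\varepsilon_j=1/2$ whenever $N_j=0$. For $p<\infty$, take $2n\le N\le Cn$; then at least half of the pieces are empty. For $p=\infty$, take $2n/\log n\le N\le Cn/\log n$. The expected number of empty pieces is at least $N(1-1/N)^n\ge cNn^{-1/2}\to\infty$. The events $\{N_j=0\}$ are pairwise negatively correlated. By Chebyshev's inequality, some piece is empty with probability tending to one. Together, the two cases prove the displayed bounds.

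\emph{Smooth ambient densities.} Case II uses constant densities, so it gives the term $n_\infty^{-\beta/d}$. For the other term, let $\M$ be $\M_0$ with only the first cube replaced by the graph of $ar^\beta\psi_1$. Fix $\chi_0\in C_c^\infty(\R^D)$ that equals $1$ near the flat unit cube and vanishes on the part of $\M_0$ outside the box. The functions $(1\pm z\chi_0)/\Vol(\M)$ are bounded in $C^\infty(\R^D)$ uniformly in $r$. By the symmetry of $\psi$, they restrict to probability densities on $\M$. Their Kullback--Leibler divergence is at most $Cr^{2\beta+d}$. The test function $\phi_1$ of case I shows that their $\W_\infty$ distance is at least $cr^{\beta+1}$. Taking $r\asymp n^{-1/(2\beta+d)}$ and applying the same bound on the Bayes error completes the proof.
\end{proof}

\section{ReLU network approximation}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Put $\eta=\exp(-\sigma^{-4})$ and $\mathcal K=B(0,n)\times[0,1-\tb]$. The exponent in $n^C$ may increase from line to line.

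\emph{Step 1: the class.} On $\mathcal K$, formula \eqref{eq:vel} for $v^{[\nu]}$ involves at most $n^C$ sums and products, exponentials $e^{-a}$ with $0\le a\le n^C$, and reciprocals $1/b$ with $e^{-n^C}\le b\le1$. For $2^j\ge a$, we have
\[
\big|e^{-a}-(1-a2^{-j})^{2^j}\big|\le a^22^{-j},\qquad
\frac1b-\prod_{i<j}\big(1+(1-b)^{2^i}\big)=\frac{(1-b)^{2^j}}b .
\]
Take $j=n^C$ and compute the powers by repeated squaring. This gives a circuit of at most $n^C$ additions and multiplications that approximates $v^{[\nu]}$ within $\eta/2$ on $\mathcal K$, with all intermediate values bounded by $e^{n^C}$. Each operation amplifies small errors by a factor of at most $e^{n^C}$. It therefore suffices to perform every operation, and to round the weights of $[\nu]$, with accuracy $e^{-n^{C'}}$ for a larger constant $C'$.

A ReLU network with $O(\log(1/\eta'))$ parameters multiplies two numbers in $[-1,1]$ within $\eta'$ \citep[Proposition~3]{yarotsky}. After rescaling, we obtain a ReLU network $u_\nu$ with at most $n^C$ parameters such that $|u_\nu-v^{[\nu]}|\le\eta$ on $\mathcal K$. Clip its coordinates at $\pm2n/\tb$; this does not increase the error on $\mathcal K$. The network depends on $\nu$ only through grid points and rounded weights. So the class $\{u_\nu\}$ has at most $e^{n^C}$ members.

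\emph{Step 2: the flow.} Along the flow of $v^{[\nu]}$, we have $\frac d{dt}\frac{x_t}{1-t}=\frac{m^{[\nu]}(x_t,t)}{(1-t)^2}$. Hence $|x_t|\le|x_0|+R+1$. Up to time $1-\tb$, this field is $C\sigma^{-3}$-Lipschitz. If $|x_0|\le n/2$, Gr\"onwall's inequality shows that the flow of $u_\nu$ stays within $\eta e^{C\sigma^{-3}}\le\sigma$ of $x_t$, and in particular inside $B(0,n)$. The other initial points have Gaussian probability at most $e^{-cn^2}$, and both flows are bounded by $|x_0|+n^C$. By Lemma~\ref{lem:flow}, the law generated by $u_\nu$ at time $1-\tb$ is within $C\sigma$ of $\nu$ in $\W_p$, for each $p<\infty$.

\emph{Step 3: the loss.} Splitting according to whether $|Z|\le n/2$ gives
\[
|\Lh(u_\nu)-\Lh(v^{[\nu]})|\le n^C(\eta+e^{-cn^2})\le n^{-4}.
\]
Given the data, \eqref{eq:mc} has mean $\Lh(u)$. Its summands are independent and bounded by $n^C(1+|Z_{il}|^2)$. Apply Bernstein's inequality for subexponential variables, with a union bound over the class. For a suitable $m_0\le n^C$, with probability at least $1-n^{-\beta}$, the loss \eqref{eq:mc} is within $n^{-4}$ of $\Lh$ on the whole class.

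On this event, if $u_{\widehat\nu}$ minimizes \eqref{eq:mc}, then $v^{[\widehat\nu]}$ minimizes $\Lh$ over $\mathcal U_h$ up to $4n^{-4}\le n^{-3}$. Lemmas~\ref{lem:acc} and~\ref{lem:emp} then bound $\E\,\W_p(\widehat\nu,\pi_1)$ as in Appendix~\ref{app:main}. Step~2 transfers the bound to $\widehat\pi_{1-\tb}$.
\end{proof}

\end{document}
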